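# The Limits of Cut-Free Deep Inference: Confluence and Public Announcements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep inference provides cut-free proof systems for many modal logics without labels or additional connectives, and it has recently done so for Public Announcement Logic. We prove limits on this method. We consider sound schematic rules in the plain modal language, and call a rule *cutless* if its premise does not contain a variable together with its negation. No subformula property is required. We show that the Scott–Lemmon logic $\mathsf K+\Diamond^m\Box^np\to\Box^m\Diamond^np$ has a finite complete system of cutless rules if and only if $n=0$ or $n>m$. The negative half also covers every logic between $\mathsf{K.2}$ and $\mathsf{KT.2}$, and infinite systems in which the $\Diamond$-subformulas of the conclusions have bounded depth. We then give a class of four-agent frames that is closed under public announcements and whose logic has a cut-free labelled calculus, but no finite complete system of cutless rules. Its public announcement logic has none either, provided that no inference with an announcement-free conclusion has an announcement in its premise.

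## 1 Introduction

There are two common ways of obtaining a cut-free calculus for a modal logic. One enriches the syntax until it can describe Kripke frames. The other works only with objects that can be read as formulas of the logic. The resulting calculi are often called *external* and *internal* [20]. Deep inference [2, 11, 13] is the purest form of the second approach, since its rules simply rewrite subformulas. It covers many modal logics [25, 26], and also a logic that has no shallow system [27].

Lerouvillois and Straßburger [19] have added Public Announcement Logic ($\mathsf{PAL}$) to this list. Their system $\mathsf{OPAL}$ breaks each hypersequent rule into finitely many small rewriting steps. They propose deep inference as a route to label-free systems for further dynamic logics. They also observe that, already for $\mathsf{S5}$, it is unclear which modal rules should count as eliminable *up-rules* along with the cut. This suggests a more basic question. Suppose that we may keep any up-rules we like, and invent new rules as well. Can we then always do without the cut?

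The natural test is the family of Scott–Lemmon axioms $\Diamond^h\Box^ip\to\Box^j\Diamond^kp$ [18]. All of them have cut-free calculi with labels [22], with indices [7, 21, 23], or with converse modalities [9, 15], and the last approach has been carried over to deep inference [10]. Within the plain modal language, nested sequents cover the modal cube and path axioms [1, 9], and Hein and Stewart [14] proposed deep inference rules for a class of Scott–Lemmon axioms. Limitative results are known for particular formats of sequent, hypersequent and display rules [5, 15, 17]. They do not answer our question. A deep inference rule can build formulas that are not subformulas of its conclusion, and later rules can take these apart in new ways.

In this paper we answer the question for all symmetric axioms $\Diamond^m\Box^np\to\Box^m\Diamond^np$. There is a sharp threshold (Theorem 6.1). If $n=0$ or $n>m$, there is a finite cut-free system, which can be made analytic. If $1\le n\le m$, there is none, whatever sound cutless rules we choose. The negative result includes $\mathsf{KT.2}$, the sublogic of $\mathsf{S5}$ saying that knowledge is truthful and that belief, read as $\Diamond\Box$, is consistent.

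Announcements do not preserve confluence, so one might hope that frame classes closed under announcements behave better. A second, independent construction shows that such a class can also lack a finite cut-free system (Theorem 7.1 and Corollary 7.2).

The positive result uses Dunn's canonical model for positive modal logic [4, 6]. The negative results use the three-valued reading of cut-free provability, due to Schütte and Girard [8, 24], and the directed simulations of Kurtonina and de Rijke [16]. What is new is the construction of three-valued models that refute a theorem while respecting all sound cutless rules up to a given bound.

Sections 2 and 3 fix the semantics and the notion of a cut-free system. Section 4 proves the positive half of the threshold and Section 5 the negative half, and Section 6 combines them. Section 7 treats public announcements.

## 2 Syntax and Semantics

***Formulas*** are in negation normal form:
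$$A,B::=\top\mid\bot\mid p\mid\bar p\mid A\wedge B\mid A\vee B\mid\Box A\mid\Diamond A .$$
The negation $\bar A$ is given by the De Morgan laws, $A\to B$ stands for $\bar A\vee B$, and $\mathrm{md}(A)$ is the modal depth of $A$.

**Definition 2.1.** A ***valuation*** $V$ on a frame $\langle W,R\rangle$ assigns to each world a set of literals that contains no pair $p,\bar p$. It is ***total*** if each of these sets contains one literal from every such pair. A ***model*** is a frame with a valuation. A world $w$ ***forces*** a literal $\ell$ iff $\ell\in V(w)$, and forcing ($\Vdash$) extends to the units, connectives and modalities by the usual clauses. A formula is ***valid*** on a frame if every world forces it under every total valuation.

Three facts follow by induction on $A$. No world forces both $A$ and $\bar A$. Enlarging a valuation preserves forcing. And whether $A$ is forced depends only on the literals that occur in $A$.

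For a substitution $\pi$, let $V^\pi(w)=\{\ell\mid w\Vdash\ell\pi\}$. This is again a valuation, and
$$w\Vdash A\text{ under }V^\pi\quad\text{iff}\quad w\Vdash A\pi\text{ under }V.\tag{1}$$

**Definition 2.2.** Let $Z$ be a relation between the worlds of two frames. A pair $(v,w)$ is ***matched*** if for each successor $v'$ of $v$ there is a successor $w'$ of $w$ with $v'Zw'$, and for each successor $w'$ of $w$ there is a successor $v'$ of $v$ with $v'Zw'$. We call $Z$ a ***zigzag*** if all its pairs are matched.

**Lemma 2.3 ([16]).** *Let $Z$ be a zigzag between two models such that $vZw$ implies $V(v)\subseteq V'(w)$. If $vZw$ and $v\Vdash A$, then $w\Vdash A$.*

*Proof.* By induction on $A$. ∎

Let $\mathsf G_{m,n}$ be the least normal modal logic containing $\Diamond^m\Box^np\to\Box^m\Diamond^np$. A frame is ***$(m,n)$-confluent*** if, whenever $xR^mu$ and $xR^mv$, there is a $z$ with $uR^nz$ and $vR^nz$.

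**Theorem 2.4 ([18]).** *$\mathsf G_{m,n}$ is the set of formulas valid on all $(m,n)$-confluent frames.*

The logic $\mathsf{K.2}$ is $\mathsf G_{1,1}$. Adding $p\to\Diamond p$ gives $\mathsf{KT.2}$, whose theorems are valid on all reflexive $(1,1)$-confluent frames.

## 3 Cut-Free Deep Inference Systems

A ***rule*** is a pair of formulas $P/Q$, whose atoms act as schematic variables. Its ***instances*** are the pairs $P\pi/Q\pi$. A rule may be declared ***atomic***, and then only literals may be substituted. A ***derivation*** is a sequence of formulas in which each step replaces a subformula $P\pi$ by $Q\pi$. Open deduction derivations [13] can always be written in this way. A ***proof*** of $A$ is a derivation from $\top$ to $A$.

**Definition 3.1.** A rule $P/Q$ is

- ***sound*** for a logic $L$ if $P\to Q\in L$;
- ***cutless*** if there is no atom $p$ such that both literals $p$ and $\bar p$ occur in $P$;
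- ***analytic*** if every atom of $P$ occurs in $Q$ (cf. [3]).

Its ***reach*** is the largest modal depth of a subformula $\Diamond B$ of $Q$, or $0$ if there is none. A ***cut-free system for $L$*** is a set of cutless rules, sound for $L$ and of bounded reach, that proves every theorem of $L$.

These conditions concern the rule, not its instances. The cut $p\wedge\bar p/\bot$ is not cutless. Identity, coweakening, cocontraction, and all announcement-free rules of $\mathsf{OPAL}$ are cutless, and so is every rule without negation.

Every finite system has bounded reach. For infinite systems some bound is needed, since otherwise we could take $\top/A$ as a rule for every theorem $A$. Our bound leaves the size of the premise free. It also ignores boxes that are not under a diamond, such as those that interpret the brackets of a nested sequent.

Both negative results rest on the next two lemmas. A rule $P/Q$ is ***safe*** in a model if, for every substitution $\pi$, each world that forces $\bar Q\pi$ forces $\bar P\pi$.

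**Lemma 3.2.** *If $A$ has a proof whose rules are all safe in a model, then no world of that model forces $\bar A$.*

*Proof.* No world forces $\bar\top$. All connectives are monotone, so a step from $B$ to $B'$ by a safe rule ensures that each world forcing $\bar B'$ forces $\bar B$. ∎

**Lemma 3.3.** *Let $P/Q$ be cutless, and let $P\to Q$ be valid on a frame. Under any valuation on that frame, each world that forces $\bar Q$ forces $\bar P$.*

*Proof.* For each atom, choose one of its two literals that does not occur in $\bar P$, and add this literal wherever the atom is undecided. The valuation becomes total. A world that forced $\bar Q$ still does, so it now forces $\bar P$. The added literals do not occur in $\bar P$, so it forced $\bar P$ before. ∎

## 4 Completeness for $n=0$ and $n>m$

In this section we write schematic variables as capital letters. The system $\mathsf{OG}_{m,n}$ consists of the atomic identity $\top/\bar p\vee p$, the rules
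$$\frac{\bot}{A}\qquad\frac{A}{A\vee B}\qquad\frac{B}{A\vee B}\qquad\frac{A\vee A}{A}\qquad\frac{A\wedge(B\vee C)}{(A\wedge B)\vee C}$$
$$\frac{\top}{\Box\top}\qquad\frac{\Box(A\vee B)}{\Box A\vee\Diamond B}\qquad\frac{\Box A\wedge\Box B}{\Box(A\wedge B)}\qquad\mathsf g\;\frac{\Diamond^m\Box^nA}{\Box^m\Diamond^nA}$$
and the duals of the nine displayed rules. A dual is obtained by exchanging premise and conclusion, $\wedge$ and $\vee$, $\top$ and $\bot$, and $\Box$ and $\Diamond$. All these rules are cutless and sound for $\mathsf G_{m,n}$.

Write $A\le B$ if there is a derivation from $\bar B$ to $\bar A$. All connectives are monotone for this preorder. We have $P\pi\le Q\pi$ for every displayed rule and every dual, and we have $p\wedge\bar p\le\bot$. Hence the formulas form a bounded distributive lattice up to equivalence, and no prime filter contains complementary literals. For prime filters $x,y$ define
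$$x\leadsto y\ \text{ iff }\ \{B\mid\Box B\in x\}\subseteq y,\qquad\quad x\Rightarrow y\ \text{ iff }\ x\leadsto y\text{ and }y\subseteq\{B\mid\Diamond B\in x\}.$$

**Lemma 4.1 (cf. [6]).** *Let $x$ be a prime filter and $k\ge0$.*

1. *If $\Phi$ is nonempty and downward directed, and $\Diamond^kB\in x$ for all $B\in\Phi$, then $x\Rightarrow^ky$ for some $y\supseteq\Phi$.*
2. *If $\Psi$ is nonempty and upward directed, and $\Box^kB\notin x$ for all $B\in\Psi$, then $x\Rightarrow^ky$ for some $y$ disjoint from $\Psi$.*

*Proof.* The case $k=0$ is trivial, and by induction it suffices to treat $k=1$. The set $X=\{C\mid\Box C\in x\}$ is a filter and $Y=\{E\mid\Diamond E\notin x\}$ is an ideal. For (1), the filter generated by $X\cup\Phi$ misses $Y$, because $B\wedge C\le E$ implies $\Diamond B\wedge\Box C\le\Diamond E$. For (2), the ideal generated by $Y\cup\Psi$ misses $X$, because $C\le B\vee E$ implies $\Box C\le\Box B\vee\Diamond E$. In both cases the prime filter theorem gives $y$. ∎

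**Lemma 4.2.** *If $x\Rightarrow^mu$ and $x\leadsto^mv$, then there are prime filters $z'\subseteq z$ with $u\Rightarrow^nz'$ and $v\Rightarrow^nz$.*

*Proof.* Let $\Phi=\{B\mid\Box^nB\in u\}$. For $B\in\Phi$ we have $\Diamond^m\Box^nB\in x$. Then $\Box^m\Diamond^nB\in x$ by $\mathsf g$, and so $\Diamond^nB\in v$. Lemma 4.1(1) gives $z\supseteq\Phi$. Lemma 4.1(2), applied to $u$ and the complement of $z$, gives $z'$. ∎

Lemma 4.2 needs one of its two paths to consist of $\Rightarrow$-steps. However, replacing $z'$ by $z$ turns the last step from $u$ into a mere $\leadsto$-step. When $n>m$, we can keep such steps far enough apart.

**Theorem 4.3.** *If $n=0$ or $n>m$, then $\mathsf{OG}_{m,n}$ proves every theorem of $\mathsf G_{m,n}$.*

*Proof.* If $A$ has no proof, then $\bar A\not\le\bot$, so $\bar A$ lies in a prime filter $x_0$. We construct an $(m,n)$-confluent frame whose worlds are labelled by prime filters, such that

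- $x_0$ is a label;
- the labels along each edge are related by $\leadsto$;
- if $\Diamond B$ is in the label of a world, then $B$ is in the label of one of its successors.

Give each world the literals in its label. By induction on formulas, it forces every member of its label. Extending the valuation to a total one shows $A\notin\mathsf G_{m,n}$.

If $n=0$, take all prime filters with the relation $\Rightarrow$. When $x\Rightarrow^mu$ and $x\Rightarrow^mv$, Lemma 4.2 gives $u\subseteq v$ and $v\subseteq u$, as required.

Now let $n>m$. We build the frame in $\omega$ stages, starting from a single world labelled $x_0$. Edges are *solid* or *dashed*. The solid edges form a tree, and the labels along them are related by $\Rightarrow$. Call $u,v$ *cousins* if there are paths of length $m$ to both from a common world. At each stage we do the following for the worlds that are already present.

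- For each $\Diamond B$ in the label of a world, we add a solid child whose label contains $B$, using Lemma 4.1.
- We *repair* each pair of cousins. By the claim below, the two paths can be chosen so that one of them, say the path to $u$, is solid. We add fresh solid paths $v\to\dots\to z$ of length $n$ and $u\to y_1\to\dots\to y_{n-1}$, and a dashed edge from $y_{n-1}$ to $z$ (where $y_0=u$). Lemma 4.2 supplies the labels.

The union of the stages has the required properties.

It remains to prove the claim. Given two cousins, choose the common world $x$ and the two paths with as few dashed edges as possible. Suppose that both paths contain one. Then $m\ge1$ and $n\ge2$. The first dashed edge of the first path comes after $t\le m-1\le n-2$ solid edges, and it is the edge from $y_{n-1}$ to $z$ of some repair. Since solid parents are unique, $x$ is the world $y_{n-1-t}$, which was created by that repair.

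The same holds for the second path. Each world is created only once, so both paths reach the same world $z$ after $t+1$ steps. Replace these two initial segments by the last $t+1$ edges of the solid path to $z$. This lowers the number of dashed edges, a contradiction. ∎

Some rules of $\mathsf{OG}_{m,n}$, such as $A/\top$, are not analytic. We remove them by the familiar method of making cocontraction atomic [2] and pushing coweakening upwards [12].

**Lemma 4.4.** *There is a finite system of analytic cutless rules, sound for $\mathsf G_{m,n}$, that proves everything that $\mathsf{OG}_{m,n}$ proves.*

*Proof.* Replace $A/A\wedge A$ by its atomic form together with
$$\frac{\top}{\top\wedge\top}\qquad\frac{(A\wedge B)\circ(C\wedge E)}{(A\circ C)\wedge(B\circ E)}\qquad\frac{\bigcirc(A\wedge B)}{\bigcirc A\wedge\bigcirc B}$$
for $\circ\in\{\wedge,\vee\}$ and $\bigcirc\in\{\Box,\Diamond\}$. The general form is derivable by induction on $A$. Now no variable occurs twice in the conclusion of a non-atomic rule, and no premise contains a negation.

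A *pruning* of a formula replaces zero or more subformula occurrences by $\top$. For each rule $P/Q$ and each pruning $Q'$ of $Q$, form the rule $P'/Q'$, where $P'$ results from $P$ by substituting $\top$ for the variables absent from $Q'$. These finitely many rules are sound, cutless and analytic. They form the new system.

We show by induction on proofs that the new system proves every pruning of a provable formula. Let the last step lead from $B$ to $C$ by rewriting $P\pi$ to $Q\pi$, and let $C'$ be a pruning of $C$. If the rewritten position has been pruned away, then $C'$ is a pruning of $B$. Otherwise $C'$ has at that position a formula $Q'\pi'$, where $Q'$ is a pruning of $Q$ and each $p\pi'$ is a pruning of $p\pi$. Here we use that $Q$ repeats no variable or that the rule is atomic. Since $P'\pi'$ is a pruning of $P\pi$, the formula $C'$ follows in one step from a pruning of $B$. ∎

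## 5 Incompleteness for $1\le n\le m$

Fix $1\le n\le m$ and a bound $d\ge1$ on the reach, and put $D=d+1$. We construct an $(m,n)$-confluent frame $N$ and a model on a subframe $M$. The model refutes a theorem of $\mathsf G_{m,n}$, but it is so close to $N$ that all sound cutless rules of reach at most $d$ are safe in it.

The idea is as follows. Four siblings need pairwise common successors. In $M$, each sibling has its own version of each common successor, and the two versions differ in a choice of bits made $D$ steps below the siblings. A true common successor has to follow one version, and it then *blames* the other sibling. There are six pairs and four siblings, so some sibling is blamed twice. Further uses of confluence turn this into a contradiction.

### Outcomes and nodes

Let $E$ be the set of the six edges of the complete graph with ***vertices*** $1,2,3,4$. Two different edges are ***adjacent*** if they share a vertex. An ***outcome*** of $e\in E$ is a partial function from $e$ to $\{0,1\}$. A total outcome ***blames*** $\max e$ if its two values are equal, and $\min e$ otherwise. Other outcomes blame nobody.

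The five ***states*** of $e$ are the following sets of outcomes, where $a\in e$:
$$\mathrm{lo}(e,a)=\{o\mid\mathrm{dom}(o)=\{a\}\},\qquad\ast=\{\emptyset\},\qquad\mathrm{hi}(e,a)=\{o\text{ total}\mid o\text{ does not blame }a\}.$$
The state $\mathrm{hi}(e,a)$ blames the other vertex of $e$, and the states $\mathrm{lo}(e,a)$ and $\ast$ blame nobody. We partially order the states by putting both lo-states below $\ast$, and $\ast$ below both hi-states. In a hi-state, each vertex takes both values. Therefore:

> **(S)** If $\sigma\sqsubseteq\tau$ and $\tau\ne\ast$, then each outcome in $\sigma$ extends to one in $\tau$, and each outcome in $\tau$ extends one in $\sigma$.

The ***nodes*** of $e$ are the triples $(e,t,\sigma)$ with $1\le t<D$ and $\sigma$ a state, and the triples $(e,D,o)$ with $o$ an outcome. The middle component is the ***height***. A node blames what its last component blames, and it is ***virtual*** if that component is the state $\ast$. Nodes of the same edge and height are ordered by their last components, outcomes being ordered by extension. The ***steps*** between nodes are
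$$(e,t,\sigma)\to(e,t+1,\sigma)\ \text{ for }t<D-1,\qquad(e,D-1,\sigma)\to(e,D,o)\ \text{ for }o\in\sigma.$$
Steps preserve blame. The ***entry nodes*** of $e$ at $a\in e$ are the three nodes of height $1$ with states $\mathrm{lo}(e,a)\sqsubseteq\ast\sqsubseteq\mathrm{hi}(e,a)$. None of them blames $a$.

### Tokens

An outcome $o$ of $e$ carries the ***tokens*** $(e,a,o(a))$ for $a\in\mathrm{dom}(o)$. A ***clash*** is the set of four tokens carried by two outcomes, of different edges, that blame the same vertex. We take atoms $h_{S,\kappa,l}$ for all clashes $S$, tokens $\kappa\in S$, and $l\in\{1,2,3\}$, and put
$$\theta_\kappa=\bigwedge_{S\ni\kappa}\ \bigvee_{l=1}^{3}\Big(h_{S,\kappa,l}\wedge\bigwedge_{\kappa'\in S\setminus\{\kappa\}}\bar h_{S,\kappa',l}\Big).$$
By the pigeonhole principle, no world forces $\theta_\kappa$ for all four tokens of a clash.

Let $U$ be a set of tokens that includes no clash. A ***placement*** for $U$ is a family of injections $\lambda_S\colon S\cap U\to\{1,2,3\}$, one for each clash $S$. Its literals are $h_{S,\kappa,l}$ and all $\bar h_{S,\kappa',l}$ with $\kappa'\in S\setminus\{\kappa\}$, whenever $\lambda_S(\kappa)=l$. These literals are consistent, and they force $\theta_\kappa$ for every $\kappa\in U$. If $U\subseteq U'$ and $U'$ includes no clash, then placements for $U'$ restrict to $U$, and placements for $U$ extend to $U'$.

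### The core

The ***core worlds*** are

- a root $r$, the four vertices, and all nodes;
- all pairs $\{x,y\}$ of nodes of adjacent edges such that $x$ and $y$ do not both blame the shared vertex.

A pair of two nodes of height $D$ is a ***corner***. The tokens of its two outcomes include no clash, and we take one copy of the corner for each placement for these tokens. The ***arrows*** between core worlds are

- $r\to a$ for each vertex $a$;
- $a\to x$ for each entry node $x$ at $a$;
- $x\to\{x,y\}$ if $y$ is an entry node at the shared vertex;
- $x\to x'$ and $\{x,y\}\to\{x',y\}$ for each step $x\to x'$, with all placements if the target is a corner.

The root and the vertices are their own ***sorts***. The sort of a node or pair is its vector of heights in $\mathbb N^E$, written $te$ or $te+t'f$. A core world is ***real*** if it contains no virtual node. We write $v\sqsubseteq w$ if $v$ and $w$ have the same sort, the nodes of $v$ lie below those of $w$, and, for corners, the placement of $w$ extends that of $v$.

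The following pairs of sorts $s,s'$ are ***linked***, with ***join*** $s\sqcup s'$:

- two different vertices $a,b$, with join $1e$ for $e=\{a,b\}$;
- $g+e$ and $g+f$, with join $g+e+f$, where $e,f$ are adjacent and $g=te+t'f$ with $0\le t,t'<D$.

In both cases the join is the only sort to which both sorts have arrows.

**Lemma 5.1.** *If $w\to v$ and $w\to v'$, and the sorts of $v$ and $v'$ are linked, then $v$ and $v'$ have arrows to a common core world.*

*Proof.* Vertices $a$ and $b$ both have an arrow to $(\{a,b\},1,\ast)$. Otherwise $v$ arises from $w$ by an entry or a step in $e$, and $v'$ by an entry or a step in $f$. Any entry is made at the shared vertex. Each of the two moves is still available after the other, so we can perform both. ∎

### The frames $N$ and $M$

First we stretch each arrow $w\to w'$ to a path of length $m$:
$$w,\ [w,w',1],\ \dots,\ [w,w',n-1],\ [w',n],\ \dots,\ [w',m]=w'.$$
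Thus all arrows into $w'$ merge after $n$ steps. Sorts, the order $\sqsubseteq$, and being real extend to the new worlds componentwise. The sorts form a graph, with an edge wherever there is one between worlds of these sorts. Each sort has a ***level***, its distance from $r$ in this graph, and each edge raises the level by one.

Next we add ***padding***, for the levels $\ell=0,1,2,\dots$ in turn. Consider each unordered pair $s,s'$ of sorts of level $\ell$ that is not linked, including the case $s=s'$. We add a world $\delta_{s,s'}$ of level $\ell+n$, and two chains of $n-1$ fresh worlds that lead to it. Every world of sort $s$ gets an edge to the start of the first chain, and every world of sort $s'$ gets an edge to the start of the second. If $n=1$, these edges go directly to $\delta_{s,s'}$. Each padding world is real, is its own sort, and takes part in the padding of its own level.

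Let $N$ be the resulting frame, and let $M$ be its restriction to the real worlds. Padding worlds have only padding successors.

**Lemma 5.2.** *The frame $N$ is $(m,n)$-confluent. If $s$ and $s'$ are linked, then $[s\sqcup s',n]$ is the only sort that can be reached from both in exactly $n$ steps.*

*Proof.* Let $xR^mv$ and $xR^mv'$. Then $v$ and $v'$ have the same level. If their sorts are not linked, padding provides a common $R^n$-successor. If they are linked, then $x$ is a core world with arrows to both. Lemma 5.1 gives a core world $w$, and both reach $[w,n]$ in $n$ steps.

For the second statement, call a sort *inner* if it is of the form $[s_1,s_2,t]$ or lies on a padding chain. An inner sort has exactly one predecessor sort. A path from a core sort $s$ needs at least $n$ steps to reach a sort that is not inner. With exactly $n$ steps, the only such sorts it can reach are $[s_1,n]$, where $s$ has an arrow to $s_1$, and the sorts $\delta_{s,s_1}$. Every other path of length $n$ from $s$ stays within inner sorts, so its end determines $s$. Since there is no world $\delta_{s,s'}$, the statement follows. ∎

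Let $\rho(w)$ be the greatest height of a virtual node occurring in $w$, or $0$ if $w$ is real. Along an edge, $\rho$ grows by at most one.

**Lemma 5.3.**

1. *The relation $\sqsubseteq$ is a zigzag between $M$ and $M$, and also between $N$ (on the left) and $M$ (on the right).*
2. *If $v\sqsubseteq w$, where $v$ is real and $\rho(w)<D-1$, then $(v,w)$ is matched for $\sqsubseteq$ between $M$ (on the left) and $N$ (on the right).*

*Proof.* Worlds of the same sort have the same padding successors. The worlds inside a stretched arrow have one further successor, and passing to it preserves $\sqsubseteq$ and being real. So it suffices to match the arrows of two core worlds $v\sqsubseteq w$.

An arrow from $r$ is answered by itself. The same entry nodes are available at $v$ and at $w$, and a real entry node is answered by itself. A virtual entry node can only be chosen in $N$. If it is chosen at $v$, we answer with the hi-node, and if it is chosen at $w$, we answer with the lo-node.

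A step to a height below $D$ is answered by the corresponding step. For a step to height $D$, the state in $w$ is not $\ast$, either because $w$ is real or because $\rho(w)<D-1$. So (S) provides the answer, and at a corner we restrict or extend the placement. In every case, an answer that has to be given in $M$ is real. ∎

We define a valuation $V$ on $M$, using atoms $p_s$ and $q_s$ for the core sorts $s$.

- A world has $p_s$ if its sort is $s$, and $\bar p_s$ otherwise.
- It has $q_s$ if its sort can be reached from $s$ in exactly $n$ steps, and $\bar q_s$ otherwise.
- A corner also has the literals of its placement.

Then $v\sqsubseteq w$ implies $V(v)\subseteq V(w)$.

**Lemma 5.4.** *Let $P/Q$ be a cutless rule of reach at most $d$ such that $P\to Q$ is valid on $N$. Then $P/Q$ is safe in $\langle M,V\rangle$.*

*Proof.* Fix a substitution $\pi$ and put $c=V^\pi$. By Lemmas 2.3 and 5.3(1), $c$ is monotone for $\sqsubseteq$. For $w\in N$ let
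$$c^*(w)=\bigcup\{c(v)\mid v\in M,\ v\sqsubseteq w\}.$$
Then $c^*(w)\subseteq c(u)$ for every real $u\sqsupseteq w$. Such a $u$ always exists. For a core world, replace each $\ast$ by a hi-state, taken at the shared vertex in the case of a pair. For the other worlds, apply Lemma 5.3(1) along a stretched arrow. Hence $c^*$ is a valuation on $N$.

We first observe that, for real $v\sqsubseteq w$ and $\rho(w)+\mathrm{md}(A)\le d$,
$$v\Vdash A\text{ in }\langle M,c\rangle\quad\text{implies}\quad w\Vdash A\text{ in }\langle N,c^*\rangle.\tag{2}$$
This is an induction on $A$. In the modal cases $\rho(w)\le d-1<D-1$, so Lemma 5.3(2) applies.

Next, for $w=v$, the implication (2) holds for every $A$ whose $\Box$-subformulas have depth at most $d$. This is a second induction on $A$. Literals and $\Box$-formulas are covered by (2), since $\rho(v)=0$. The case of $\Diamond$ holds because $M$ is a subframe of $N$.

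Now let $v\Vdash\bar Q$ in $\langle M,c\rangle$. By the bound on the reach, $v\Vdash\bar Q$ in $\langle N,c^*\rangle$. By Lemma 3.3, $v\Vdash\bar P$ there. By Lemmas 2.3 and 5.3(1), $v\Vdash\bar P$ in $\langle M,c\rangle$. By (1), the rule is safe. ∎

### The formula

In the following, $(s,s')$ ranges over ordered pairs of linked sorts, and $f$ over the edges adjacent to $e$. Let $\Gamma$ be the conjunction of all formulas
$$\bar p_s\vee\Box^nq_s,\qquad\bar p_{s'}\vee\Box^n(\bar q_s\vee\Diamond^{m-n}p_{s\sqcup s'}),\qquad\bar p_{te}\vee\Diamond^mp_{(t+1)e}\quad(e\in E,\ 1\le t<D),$$
and put
$$H_{e,a}=\bar p_{De}\vee\bigvee_{i\in\{0,1\}}\Box^{mD}\bigwedge_f\big(\bar p_{De+Df}\vee\theta_{(e,a,i)}\big),$$
$$F=\bigwedge_{t=1}^{2D}\Box^{mt}\Gamma\ \wedge\ \bigwedge_{a=1}^4\Diamond^m\Big(p_a\wedge\Box^{mD}\bigwedge_{e\ni a}H_{e,a}\Big).$$

**Lemma 5.5.** *The root of $\langle M,V\rangle$ forces $F$.*

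*Proof.* Every world forces $\Gamma$. The conjuncts of the first kind hold by the definition of $V$, and those of the second kind by Lemma 5.2. Those of the third kind hold because each real node of height below $D$ has a step to a real node.

Consider a node $(e,D,o)$ that is reachable in $M$ from the vertex $a\in e$. The path to it passes through a real entry node at $a$, so $o(a)$ is defined. Every corner reachable from this node contains it, and therefore forces $\theta_{(e,a,o(a))}$. So the vertex $a$ is a witness for the $a$-th $\Diamond^m$-conjunct of $F$. ∎

**Lemma 5.6.** *The formula $\bar F$ is a theorem of $\mathsf G_{m,n}$.*

*Proof.* Suppose that $w\Vdash F$ under a total valuation on an $(m,n)$-confluent frame, and write $T=R^m$. Confluence and $\Gamma$ give the following.

> (†) Let $wT^tx$ with $t<2D$. If $x$ has $T$-successors that force $p_s$ and $p_{s'}$, where $s,s'$ are linked, then these have a common $T$-successor that forces $p_{s\sqcup s'}$.

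Choose witnesses $u_1,\dots,u_4$ for the $\Diamond^m$-conjuncts of $F$. For $e=\{a,b\}$, (†) gives a common $T$-successor $z_e^1$ of $u_a$ and $u_b$ that forces $p_{1e}$. Using $\Gamma$, extend it to a $T$-path $z_e^1,\dots,z_e^D$ with $z_e^t\Vdash p_{te}$. The world $z_e^D$ forces $H_{e,a}$ and $H_{e,b}$. In each of these formulas choose a value of $i$ whose disjunct is forced. The two values form a total outcome $o_e$.

Each of the six outcomes blames a vertex, so two of them, $o_e$ and $o_f$, blame the same vertex $a$. Put $y_{0,0}=u_a$, $y_{t,0}=z_e^t$ and $y_{0,t}=z_f^t$. By (†) we can complete this to a grid in which, for $t,t'<D$, the world $y_{t+1,t'+1}$ is a common $T$-successor of $y_{t+1,t'}$ and $y_{t,t'+1}$ and forces $p_{(t+1)e+(t'+1)f}$.

The world $y_{D,D}$ forces $p_{De+Df}$ and is a $T^D$-successor of both $z_e^D$ and $z_f^D$. So it forces $\theta_\kappa$ for all four tokens of $o_e$ and $o_f$. These tokens form a clash, a contradiction. By Theorem 2.4, $\bar F\in\mathsf G_{m,n}$. ∎

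**Theorem 5.7.** *If $1\le n\le m$, then $\mathsf G_{m,n}$ has no cut-free system. The same holds for every logic $L$ with $\mathsf{K.2}\subseteq L\subseteq\mathsf{KT.2}$.*

*Proof.* Take a set of sound cutless rules of reach at most $d$. By Lemmas 5.2 and 5.4, they are safe in $\langle M,V\rangle$. By Lemmas 3.2 and 5.5, they do not prove $\bar F$, which is a theorem by Lemma 5.6.

For the second statement, take $m=n=1$. Add a loop at every world of $N$ and $M$, and give the worlds of sort $s$ the literal $q_s$ in place of $\bar q_s$. The frame $N$ remains confluent, since a world and its successor $v$ both see $v$. So it validates $L$. Lemmas 5.3 and 5.4 still hold, as loops are answered by loops. So does Lemma 5.5: loops make no new world reachable, and a sort $s'$ linked to $s$ still has $\bar q_s$, being different from $s$ and of the same level. Finally $\bar F\in\mathsf{K.2}\subseteq L$, and we conclude as before. ∎

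## 6 Cut Elimination

With the cut, $\mathsf{OG}_{m,n}$ is complete for all $m$ and $n$. Indeed, it proves the theorems of $\mathsf K$, by Theorem 4.3 for $m=n=0$. It proves the instances of the axiom, by applying $\mathsf g$ to an identity. It is closed under necessitation, and the cut provides modus ponens.

**Theorem 6.1.** *For all $m,n\ge0$, the following are equivalent.*

1. *$n=0$ or $n>m$.*
2. *The cut is admissible in $\mathsf{OG}_{m,n}$.*
3. *$\mathsf G_{m,n}$ has a finite cut-free system of analytic rules.*
4. *$\mathsf G_{m,n}$ has a cut-free system, possibly infinite and not analytic.*

*Proof.* Theorem 4.3 and soundness give (1)⇒(2). The preceding paragraph and Lemma 4.4 give (2)⇒(3). The implication (3)⇒(4) is trivial, and Theorem 5.7 gives (4)⇒(1). ∎

The ***positive fragment*** of a logic consists of its theorems $P\to Q$ in which $P$ and $Q$ contain no negated atom [6].

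**Corollary 6.2.** *For the normal logics of Theorem 5.7, the positive fragment is not generated by finitely many of its members under substitution, transitivity, and monotonicity of the connectives.*

*Proof.* Suppose that it is, and read the generators as rules. Given a theorem $A$, obtain $A^+$ by replacing each $\bar p$ with a fresh atom $p'$, and let
$$B=\bigwedge_{t\le\mathrm{md}(A)}\Box^t\bigwedge_{p\text{ in }A}(p'\vee p).$$
Then $B\to A^+$ is in the positive fragment, so there is a derivation from $B$ to $A^+$. Substitute $\bar p$ for $p'$ in it. Its premise becomes provable from identity, $\top/\top\wedge\top$ and $\top/\Box\top$. So these three rules and the generators form a finite cut-free system, contrary to Theorem 5.7. ∎

## 7 Public Announcements

An announcement restricts a model to a subset of its worlds. Confluence can be lost in this way, whereas universal frame conditions are preserved. Universal conditions also demand no new worlds, so the construction of Section 5 does not apply to them. We use a different obstruction, which concerns the size of a rule.

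We take four agents $0,1,2,3$, each with a relation $R_j$ and modalities $\Box_j,\Diamond_j$. The definitions and lemmas of Sections 2 and 3 carry over. Let $\mathcal U$ be the class of frames that satisfy

- **(U1)** if $xR_2u$ and $xR_3v$, then $uR_0v$ or $uR_1v$ or $uR_3v$;
- **(U2)** for $j\in\{0,1\}$, if $uR_jv$ and $uR_jv'$, then $vR_3v'$ or $v'R_3v$.

These conditions are universal. So $\mathcal U$ is closed under announcements, and its logic has a cut-free labelled calculus [22]. They correspond to the Sahlqvist axioms
$$\Diamond_3p\to\Box_2(\Diamond_0p\vee\Diamond_1p\vee\Diamond_3p),\qquad\Diamond_jp\wedge\Diamond_jq\to\Diamond_j(p\wedge\Diamond_3q)\vee\Diamond_j(q\wedge\Diamond_3p).$$

**Theorem 7.1.** *The logic of $\mathcal U$ has no finite cut-free system.*

*Proof.* Take finitely many sound cutless rules. Choose an odd $k\ge3$ that exceeds the number of occurrences of modalities in each rule, counting premise and conclusion together.

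Consider a graph with $k$ layers, indexed by $\mathbb Z_k$, of $2k+1$ vertices each. Two vertices are adjacent, written $v\sim w$, if they lie in consecutive layers. A *ring* is a set with one vertex from each layer. It induces a cycle of length $k$. Take atoms $p_v$ and $h_v$ for each vertex $v$. Let $\eta_v$ be the conjunction of $h_v$ with all $\bar h_w$ for $w\ne v$ in the layer of $v$, and put
$$B_v=\eta_v\vee\bigwedge_{w\sim v}\bar p_w,\qquad\quad F=\bigwedge_v\Diamond_3(p_v\wedge\Box_3B_v)\ \wedge\bigwedge_{C\text{ ring}}\Diamond_2\Box_3\bigwedge_{v\in C}\bar p_v.$$

*The formula $\bar F$ is valid on $\mathcal U$.* Suppose that a world forces $F$, and choose witnesses $x_v$ and $x_C$ for its conjuncts. For $v\in C$ we cannot have $x_CR_3x_v$. So (U1) gives $x_CR_jx_v$ for some $j\in\{0,1\}$. Since $k$ is odd, two adjacent vertices $v,w\in C$ get the same $j$. By (U2), $x_vR_3x_w$ or $x_wR_3x_v$. Call an edge $\{v,w\}$ with this last property *used*.

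Each of the $(2k+1)^k$ rings contains a used edge, and each edge lies in $(2k+1)^{k-2}$ rings. So at least $(2k+1)^2$ edges are used. On the other hand, $v\sim w$ and $x_vR_3x_w$ imply $x_w\Vdash\eta_v$. For a given $w$, this is possible for at most one $v$ in each of the two neighbouring layers. So at most $2k(2k+1)$ edges are used, a contradiction.

*A model of $F$.* The worlds are $r$ and $o$, the worlds $u_C$ and $o_C$ for each ring $C$, the worlds $y_v$ for each vertex $v$, and the worlds $y_{C,v}$ for $v\in C$. The world $y_v$ has the literals $p_v$ and $\bar p_w$ for all $w\ne v$. The world $y_{C,v}$ has these, and also the literals of $\eta_w$ for all $w\in C$. The other worlds have no literals. The relations consist of the following edges.

| World | Relation | Successors |
|---|---|---|
| $r$ | $R_2$ | all $u_C$ |
| $r$ | $R_3$ | all $y_v$ |
| $u_C$ | $R_0$ and $R_1$ | $o_C$, and $y_{C,v}$ for $v\in C$ |
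| $u_C$ | $R_3$ | $y_v$ for $v\notin C$ |
| $y_v$ and $y_{C,v}$ | $R_3$ | all $y$-worlds that force $B_v$ |
| $o_C$ | $R_3$ | $o$, $o_C$, and $y_v$, $y_{C,v}$ for $v\in C$ |
| $o$ | $R_3$ | $o$ |

Then $r\Vdash F$. For $v,w\in C$, both $y_v$ and $y_{C,v}$ have an $R_3$-edge to $y_{C,w}$. It follows that the frame without $r$ belongs to $\mathcal U$.

Consider the relation that consists of the identity, the pairs $(o,y)$ for all $y$-worlds $y$, and the pairs $(o_C,y_v)$, $(o_C,y_{C,v})$ and $(y_v,y_{C,v})$ for $v\in C$. It is a zigzag: each successor of $o_C$ is answered by some $y_{C,w}$, each successor of a $y$-world is answered by $o$, and $y_v$ and $y_{C,v}$ have the same successors. By Lemma 2.3, for $v\in C$ and every formula $A$,
$$o_C\Vdash A\ \text{ implies }\ y_v\Vdash A,\qquad\text{and}\qquad y_v\Vdash A\ \text{ implies }\ y_{C,v}\Vdash A.\tag{3}$$
By (1), the same holds under every valuation $V^\pi$.

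*The rules are safe.* Let $P/Q$ be one of the rules, and work under $V^\pi$. No edge leads to $r$, so Lemma 3.3 deals with all other worlds.

For $r$, choose a set $X$ of fewer than $k$ vertices as follows. For each subformula $\Diamond_3A$ of $\bar P$ or $\bar Q$ that $r$ forces, include a $v$ with $y_v\Vdash A$. For each subformula $\Box_3A$ that $r$ does not force, include a $v$ with $y_v\nVdash A$. Delete the edges from $r$ to $y_v$ for $v\notin X$. This does not affect whether $r$ forces $\bar P$ or $\bar Q$.

For each ring $C$, the set $C\cap X$ is a proper subset of a cycle, so it has a proper colouring with $0$ and $1$. Add the edge $u_CR_jy_v$ for each $v\in C\cap X$ of colour $j$. By (3), this changes the forcing of no formula, since $o_C$ and $y_{C,v}$ are already $R_j$-successors of $u_C$.

The modified frame satisfies (U1) by construction. It also satisfies (U2). Two vertices $v,w\in C\cap X$ of the same colour are not adjacent, so $y_vR_3y_w$, also when $v=w$. Moreover, we have $o_CR_3y_v$ and $y_vR_3y_{C,w}$ for all $v,w\in C$. Hence Lemma 3.3 applies, and $r\Vdash\bar Q$ implies $r\Vdash\bar P$.

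By Lemma 3.2, the rules do not prove the valid formula $\bar F$. ∎

For a class $\mathcal C$ of frames, let $\mathsf{PAL}(\mathcal C)$ be the set of formulas with announcements that hold in all total models on frames of $\mathcal C$, with the usual semantics of announcements [19]. Call a system ***$\mathsf{OPAL}$-like*** if it is finite, its announcement-free rules are cutless, and every rule instance with an announcement-free conclusion has an announcement-free premise. The system $\mathsf{OPAL}$ has these properties.

**Corollary 7.2.** *There is no sound and complete $\mathsf{OPAL}$-like system for $\mathsf{PAL}(\mathcal C)$ if $\mathcal C$ is the class $\mathcal U$, the class of reflexive $(1,1)$-confluent frames, or the class of $(m,n)$-confluent frames with $1\le n\le m$.*

*Proof.* Reading a proof of an announcement-free formula from the bottom up, we see that it contains no announcements. So the announcement-free rules would form a finite cut-free system for the logic of $\mathcal C$. This contradicts Theorem 7.1 or Theorem 5.7. ∎

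## 8 Conclusion

We have determined which symmetric Scott–Lemmon axioms admit cut-free deep inference in the plain modal language. We have also shown that closure under announcements does not guarantee a finite cut-free system. In the negative cases, no division of the rules into *up* and *down* can help, although labelled calculi exist. Several questions remain.

**Asymmetric axioms.** We have not classified $\Diamond^h\Box^ip\to\Box^j\Diamond^kp$ when $h\ne j$ or $i\ne k$. The proof of Theorem 4.3 suggests asking whether repairs can be arranged so that every pair of cousins keeps one solid path.

**Fewer agents.** The class $\mathcal U$ has four agents, whose relations are not equivalences. We do not know a single-agent example that is closed under announcements. A natural candidate is $\mathsf{KT}$ with the axiom $\Box(\Box p\to q)\vee\Box(\Box q\to p)$.

**Restricted cuts.** Our results do not cover rules whose premise contains a variable together with its negation, such as analytic cuts. It would be interesting to know how many cuts the formulas $\bar F$ of Sections 5 and 7 require.
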